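\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bq}{\bar{q}}
\newcommand{\by}{\bar{y}}
\newcommand{\bz}{\bar{z}}
\newcommand{\bx}{\bar{x}}
\DeclareMathOperator{\col}{col}

\newtheorem{Theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\Large \bf Globally exponentially stable integral control of fully actuated mechanical systems from a growth bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a time-invariant integral controller that globally exponentially stabilizes fully actuated mechanical systems subject to constant matched disturbances of unknown size. The controller measures position and velocity. It needs the input matrix and one function bounding the growth of the dynamics, but no model of the inertia, damping or potential energy. The growth may be arbitrarily fast. The rate of convergence can be prescribed, and the peaks of the output and of the position error can be brought arbitrarily close to their initial values. The constants in these estimates depend neither on the initial state nor on the disturbance. Constant unmatched disturbances within a known bound leave no position error. We also show that the gain condition of Chan-Zheng, Mu\~noz-Arias and Scherpen for a model-based design forces a constant inertia matrix when the damping is bounded. Our tuning rules are explicit but conservative, and assume unconstrained actuators.
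\end{abstract}
\begin{keywords}
global exponential stability, integral control, mechanical systems, robust control, tuning
\end{keywords}

\section{Introduction}
Passivity-based control regulates a mechanical system by shaping its energy and adding dissipation, and is conveniently described in the port-Hamiltonian (pH) framework \cite{vdS}. Unknown constant forces displace the equilibrium assigned in this way. Passivity-based integral control (PBIC) removes the displacement. Designs that use a change of coordinates appear in \cite{DJ,RDO}, and one that tolerates unknown damping appears in \cite{FDOM}.

Chan-Zheng, Mu\~noz-Arias and Scherpen \cite{CMS} propose a PBIC for fully actuated systems. Their Theorem~1 states global exponential stability (GES) under matched disturbances, with estimates of the rate and of the overshoot, subject to a matrix inequality on the gains. For unmatched disturbances they obtain convergence to a ball. Their control law contains the exact inertia, damping and potential energy. Moreover, we show below that, for bounded damping, their inequality holds globally only if the inertia matrix is constant.

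With an exact model, computed torque and a linear PID loop give GES for any inertia matrix \cite{KSL}. The difficulty is to retain GES without the model. Nonlinear PID regulators for uncertain robots \cite{Kelly} and robust nonlinear integral controllers \cite{FK,JM} provide global asymptotic regulation. Linear PID control gives GES for second-order systems with globally bounded state Jacobians \cite{ZG}, and for manipulators with one degree of freedom (DoF) \cite{ZZG1}. However, for two or more DoF there are manipulators that no PID with scalar gains regulates globally \cite{ZZG1}. Even for a mass on a cubic spring, globally stabilizing PID gains fail to give GES \cite[Prop.~2.6]{ZZG2}. We know of no earlier controller that achieves GES for all fully actuated systems with a given growth bound.

In this paper we construct such a controller. It suspends the integration while the unknown forces may be large. One additional scalar state guarantees that the integrator is nevertheless active most of the time. Our contributions are the following.
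\begin{itemize}
\item[(i)] A controller that uses position, velocity, the input matrix and a growth bound, and achieves GES in position--velocity coordinates. The constants are the same for all systems with that bound and all constant matched disturbances. Every system of the class in \cite{CMS}, with the usual regularity, has such a bound.
\item[(ii)] Tuning rules that assign any rate of convergence, an arbitrarily small excess of the output and position peaks over their initial values, and an arbitrarily small linear gain from time-varying forces to the position error.
\item[(iii)] The same guarantees, with zero steady-state position error, under constant unmatched disturbances within a known bound.
\end{itemize}

Section~\ref{sec:pre} introduces the systems, examines the condition of \cite{CMS} and states the problem. Section~\ref{sec:main} gives the controller and the main theorem. Section~\ref{sec:unm} treats unmatched disturbances, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

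\textbf{Notation}: $\norm{\cdot}$ is the Euclidean norm or the induced matrix norm, and $\norm{w}_\infty:=\sup_{t\ge0}\norm{w(t)}$. The operator $\col$ stacks vectors. We write $A\succ0$ ($A\succeq0$) for a symmetric positive definite (semidefinite) matrix. We put $\partial_i:=\partial/\partial q_i$ and $M'(q)[v]:=\sum_iv_i\partial_iM(q)$. Arguments are dropped when no confusion can arise. Differential relations along solutions are understood almost everywhere.

\section{Preliminaries and problem statement}\label{sec:pre}
\subsection{The class of mechanical systems}
We study the $n$-DoF system
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot q&=\nabla_pH+d_u,\\
\dot p&=-\nabla_qH-D(q,p)\nabla_pH+G(q)u+d_m+w(t),
\end{aligned}
\end{equation}
with $q,p,u\in\rea^n$ and $H=\frac12p^\top M^{-1}(q)p+V(q)$. The inertia matrix $M(q)\succ0$ and the potential energy $V$ are $C^2$. The damping matrix $D$ is locally Lipschitz, and no sign is imposed on it. The input matrix $G$ is continuous and everywhere invertible. The matched and unmatched disturbances $d_m,d_u$ are constant. The force $w$ is bounded and piecewise continuous. The model of \cite{CMS} has $w=0$ and $D\succ0$.

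Fix a desired configuration $q_\star$ and let $\bq:=q-q_\star$, $v:=\dot q$ and $\nu:=v-d_u$. Differentiating $p=M\nu$ gives
\begin{equation}\label{eq:second}
M(q)\dot v=G(q)u+d+w-f(q,v),
\end{equation}
where $d:=d_m-F(q_\star,0)$, $f:=F-F(q_\star,0)$ and
\begin{equation}\label{eq:F}
F(q,v):=M'(q)[v]\nu+\nabla_qH(q,M\nu)+D(q,M\nu)\nu.
\end{equation}
For $d_u=0$ we have $d=d_m-\nabla V(q_\star)$.

\begin{definition}[Growth bound]\label{def:rho}
A smooth nondecreasing function $\rho:[0,\infty)\to[1,\infty)$ is a growth bound for \eqref{eq:sys} if, for all $q$ and $v$,
\begin{equation}\label{eq:rho}
\begin{gathered}
\max\{\norm{M(q)},\norm{M^{-1}(q)}\}\le\rho(\norm{\bq}),\\
\norm{M'(q)[v]}\le\rho(\norm{\bq})\norm{v},\\
\norm{f(q,v)}\le\rho(\norm{\bq}+\norm{v})\,(\norm{\bq}+\norm{v}).
\end{gathered}
\end{equation}
\end{definition}

Every system \eqref{eq:sys} has a growth bound, because $M$, $M^{-1}$ and $M'$ are continuous, $f$ is locally Lipschitz, and $f(q_\star,0)=0$. The bound does not involve $d_m$.

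\subsection{Global exponential stability}
\begin{definition}[GES \cite{Khalil}]
A closed loop with error state $\bx$ is GES with rate $\lambda>0$ if there is a constant $\kappa$ such that every solution exists for all $t\ge0$ and satisfies $\norm{\bx(t)}\le\kappa\,\ee^{-\lambda t}\norm{\bx(0)}$.
\end{definition}

The vector $\bx$ includes the controller state, and $\kappa$ may not depend on $\bx(0)$. This is stronger than exponential convergence of each solution.

The condition for GES in \cite[Thm.~1]{CMS} reads
\begin{equation}\label{eq:old}
\tfrac12(\Gamma M_d+M_d\Gamma^\top)+K_d\succeq0,\quad \Gamma:=(E+D)M^{-1},
\end{equation}
where $M_d,K_d\succ0$ are constant gains. The matrix $E(q,p)$ of gyroscopic terms has entries $E_{jl}=-\sum_i\Lambda_{ijl}(M^{-1}p)_i$, with
\[
\Lambda_{ijl}:=\tfrac12(\partial_iM_{jl}+\partial_jM_{il}-\partial_lM_{ij}).
\]

\begin{proposition}\label{prop:old}
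Suppose that, for each $q$, $\norm{D(q,p)}=o(\norm{p})$ as $\norm{p}\to\infty$. If \eqref{eq:old} holds for all $(q,p)$, then $M$ is constant.
\end{proposition}
\begin{proof}
The matrix $E$ is linear in $p$. Replace $p$ by $\tau p$ in \eqref{eq:old}, divide by $|\tau|$, and let $\tau\to\pm\infty$. This shows that $EM^{-1}M_d$ is skew-symmetric for all $(q,p)$. Hence $A_{ijl}:=\sum_m\Lambda_{ijm}(M^{-1}M_d)_{ml}$ is skew in its last two indices. It is also symmetric in its first two. As in the uniqueness proof for the Levi-Civita connection,
\[
A_{ijl}=-A_{lij}=A_{jli}=-A_{ijl}.
\]
Thus $A=0$, so $\Lambda=0$ and $\partial_iM_{jl}=\Lambda_{ijl}+\Lambda_{ilj}=0$.
\end{proof}

\subsection{Problem statement}
Given $q_\star$, $G$, $\rho$ and $\lambda$, find a time-invariant dynamic feedback from $(q,\dot q)$ that renders $(q,\dot q)=(q_\star,0)$ GES with rate $\lambda$ when $w=0$. One constant $\kappa$ must serve all systems with growth bound $\rho$ and all $d_m\in\rea^n$, and the overshoot must be tunable.

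\section{A globally exponentially stable integral controller}\label{sec:main}
The controller has an integral state $z\in\rea^n$, a scalar state $r\ge0$, and two parameters $a\ge1$ and $k_0>0$. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,1]$, $\chi=0$ on $[4,\infty)$ and $|\chi'|\le\frac12$. Define
\begin{equation}\label{eq:defs}
\begin{aligned}
\sigma&:=\frac{\bq}{\sqrt{1+\norm{\bq}^2}},&\by&:=\frac{\dot q}{a}+\bq+r\sigma,\\
h&:=\sqrt{\norm{\bq}^2+r^2},&N&:=\sqrt{1+h^2+\norm{\by}^2},\\
\eta&:=\norm{\bq}\sqrt{1+h^2},&\theta&:=\chi(\eta^2).
\end{aligned}
\end{equation}
As in \cite{CMS}, the output $\by$ combines the motion with the position error. The control law is
\begin{subequations}\label{eq:ctrl}
\begin{align}
u&=G^{-1}(q)\,(z-k\by),\\
\dot z&=-a\,\theta\,k\,\by,\label{eq:z}\\
\dot r&=a\big[-r+\sigma^\top\bq+64(1+r)^2\norm{\by}^2\big],\label{eq:r}\\
k&=k_0\big[a^2\rho(6aN)\big]^5N^6.
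\end{align}
\end{subequations}
The force $Gu$ and the derivatives $\dot z,\dot r$ are smooth functions of $(q,\dot q,z,r)$. The half-line $r\ge0$ is invariant, since $\dot r\ge-ar$. Let
\[
\bz:=z+d,\qquad\bx:=\col(\bq,\by,\bz,r),\qquad\bx_0:=\bx(0).
\]
Since $\norm{\by-\dot q/a}\le\sqrt2\,h$, the norms of $\bx$ and of $\col(\bq,\dot q,\bz,r)$ bound each other up to factors that depend only on $a$.

\begin{Theorem}\label{thm:main}
Let $\lambda>0$ and $\varepsilon\in(0,1]$, and choose
\begin{equation}\label{eq:tune}
a\ge\max\{1,2\lambda\},\qquad k_0\ge3\cdot10^{11}\varepsilon^{-2}.
\end{equation}
Consider any system \eqref{eq:sys} with growth bound $\rho$, any $d_m\in\rea^n$, and any initial state with $r(0)\ge0$. The solution of \eqref{eq:sys}, \eqref{eq:ctrl} exists for all $t\ge0$ and has the following properties.
\begin{itemize}
\item[i)] With $\kappa:=10^5a^2\rho(6a)$,
\begin{equation}\label{eq:ges}
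\norm{\bx(t)}\le\kappa\big(\ee^{-\lambda t}\norm{\bx_0}+\norm{w}_\infty\big).
\end{equation}
In particular, for $w=0$ the closed loop is GES with rate $\lambda$.
\item[ii)] The output satisfies
\[
\norm{\by(t)}\le\big(\norm{\by(0)}+\varepsilon\norm{\bx_0}\big)\ee^{-\lambda t}+\varepsilon\norm{w}_\infty.
\]
\item[iii)] The position error satisfies
\[
\norm{\bq(t)}\le\big(h(0)+\varepsilon\norm{\bx_0}\big)\ee^{-\lambda t}+\varepsilon\norm{w}_\infty,
\]
and $h(0)=\norm{\bq(0)}$ if $r(0)=0$.
\end{itemize}
\end{Theorem}

The idea is as follows. For large $k$, the integrator \eqref{eq:z} acts as an observer of the total unknown force. That force may be superlinear in the state, and $z$ must not follow it if \eqref{eq:ges} is to hold. The gate $\theta$ therefore restricts integration to a region where, for $\by=0$, this force differs from $d$ by at most a constant times $h$ (Lemma~\ref{lem:force}). A gate that stays closed for long would in turn destroy the exponential decay of $\bz$. The state $r$ excludes this (Lemma~\ref{lem:gate}).

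\subsection{Normalization}
We use only \eqref{eq:second}, \eqref{eq:rho} and $M\succ0$. In the time variable $at$ the velocity is $v/a$, and \eqref{eq:second} keeps its form with $M$ replaced by $a^2M$ and $f(q,v)$ by $f(q,av)$. Since $a\ge1$, these data satisfy \eqref{eq:rho} with the function $R\mapsto a^2\rho(aR)$. The controller becomes \eqref{eq:ctrl} for this function and $a=1$, while $\bx$ is unchanged. It therefore suffices to prove Theorem~\ref{thm:main} for $a=1$ and $\lambda=\frac12$. We assume these values until the end of its proof.

Introduce the abbreviations
\begin{gather*}
\ell:=\norm{\bq},\quad S:=\norm{\by},\quad\varphi:=64(1+r)^2S^2,\\
c:=\sqrt{1+\ell^2},\quad b:=\sqrt{1+h^2},\\
L:=\rho(6),\quad P:=\rho(6N).
\end{gather*}
Then $\eta=b\ell$ and $1\le L\le P$. Let $\varsigma:=\bq^\top\by/\ell$ if $\ell>0$ and $\varsigma:=0$ otherwise, so that $|\varsigma|\le S$. From $\dot q=-\bq-r\sigma+\by$ and \eqref{eq:r},
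\begin{equation}\label{eq:kin}
\begin{gathered}
\dot\ell=-\ell(1+r/c)+\varsigma,\qquad\dot r=-r+\ell^2/c+\varphi,\\
b\dot b=\tfrac12\tfrac{d}{dt}h^2=-h^2+\ell\varsigma+r\varphi.
\end{gathered}
\end{equation}

\subsection{The integrator is persistently active}
\begin{lemma}\label{lem:gate}
There is a locally Lipschitz function $T(\bq,r)$, with $0\le T\le6$ for $r\ge0$, such that along every solution
\begin{equation}\label{eq:T}
\dot T\le\theta-\tfrac34.
\end{equation}
Consequently $\int_{t_1}^{t_2}\theta\,dt\ge\frac34(t_2-t_1)-6$ on every interval $[t_1,t_2]$ on which the solution exists.
\end{lemma}
\begin{proof}
Let $T:=\frac83T_1+T_2+T_3$, where
\begin{gather*}
T_1:=\arctan\frac{\ell}{1+r},\qquad T_3:=\frac1{2(1+r)},\\
T_2:=\begin{cases}\ell,&\eta\le1,\\(1+\ln\eta)/b,&\eta>1.\end{cases}
\end{gather*}
The function $T_2$ is $C^1$ in $(\ell,b)$. Indeed, for $\eta>1$ its partial derivatives are $1/\eta$ and $-(\ln\eta)/b^2$, and these tend to $1$ and $0$ as $\eta\to1$. Since $\eta\le b^2$, we have $T_2\le\max_{b\ge1}(1+2\ln b)/b=2/\sqrt{\ee}$. Hence $0\le T\le4\pi/3+2/\sqrt{\ee}+1/2<6$.

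By \eqref{eq:kin},
\[
\dot T_1=\frac{-(\ell/c)(c+r+r^2+\ell^2)+(1+r)\varsigma-\ell\varphi}{(1+r)^2+\ell^2}.
\]
Using $c\ge1$ and $1+r+r^2\ge\frac34(1+r)^2$, we obtain
\begin{equation}\label{eq:T1}
\tfrac83\dot T_1\le-2\ell/c+\tfrac83S.
\end{equation}
Also, by $4r\le(1+r)^2$ and $32S^2\ge4S-\frac18$,
\begin{equation}\label{eq:T3}
\dot T_3\le\frac{r-\varphi}{2(1+r)^2}\le\tfrac18-32S^2\le\tfrac14-4S.
\end{equation}

If $\eta\le1$, then $\theta=1$ and $\dot T_2=\dot\ell\le S$. Adding \eqref{eq:T1} and \eqref{eq:T3} gives $\dot T\le\frac14$, which is \eqref{eq:T}.

If $\eta>1$, then \eqref{eq:kin} and $h\le b$ give
\[
\dot T_2\le-\frac{c+r}{bc}+\frac{\ln\eta}{b}+\varsigma\Big(\frac1\eta-\frac{\ell\ln\eta}{b^3}\Big).
\]
The first term is at most $-1/c$, because $b^2=c^2+r^2$. For the second, $\ln\eta\le\eta/\ee$ and $\ln\eta\le2\ln b\le2b/\ee$, so
\[
\frac{\ln\eta}{b}\le\frac{\min\{\ell,2\}}{\ee}\le\frac{\min\{\ell,2\}}{\sqrt5}\le\frac\ell c\le1.
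\]
The factor multiplying $\varsigma$ is thus a difference of two numbers in $[0,1]$. Hence $\dot T_2\le(\ell-1)/c+S$. Adding \eqref{eq:T1} and \eqref{eq:T3} yields $\dot T\le-(1+\ell)/c+\frac14\le-\frac34$, which implies \eqref{eq:T}.
\end{proof}

\subsection{Bounds on the unknown forces}
Let $\alpha:=-\bq-r\sigma$, so that $v=\alpha+\by$, and define
\[
\Delta:=f+M\dot\alpha,\qquad\zeta:=\bz-\theta M\by.
\]
Equations \eqref{eq:second} and \eqref{eq:ctrl} give
\begin{equation}\label{eq:y}
M\dot{\by}=-k\by+\bz-\Delta+w.
\end{equation}
When $\zeta$ is differentiated, the two terms containing $k$ cancel, and
\begin{equation}\label{eq:zeta}
\begin{aligned}
\dot\zeta&=-\theta\zeta+g,\\
g&:=\theta(\Delta-w)-(\theta^2M+\dot\theta M+\theta\dot M)\by.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:force}
Along every solution, $\theta\norm{M}\le L$ and
\begin{align}
\norm{\Delta}&\le6PNh+131PN^3S,\label{eq:Delta}\\
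\norm{g}&\le9Lh+700PN^3S+\norm{w}.\label{eq:g}
\end{align}
\end{lemma}
\begin{proof}
The definitions give $h,b,S\le N$, $1+r\le\sqrt2\,b$, and
\begin{gather*}
\norm{\alpha}\le\sqrt2\min\{h,\eta\},\qquad\norm{v}\le\sqrt2\,h+S\le2N,\\
\ell+\norm{v}\le3h+S\le4N,\qquad\varphi\le128b^2S^2.
\end{gather*}
By \eqref{eq:rho}, $\norm{M}\le P$, $\norm{\dot M}\le2PN$ and $\norm{f}\le P(3h+S)$.

We have $\dot\alpha=-v-r(\partial\sigma/\partial q)v-\dot r\sigma$. Both $\sigma$ and its Jacobian have norm at most $1$. Moreover $|\dot r|\le h+\varphi$, since $r$ and $\ell^2/c$ lie in $[0,h]$. Therefore
\begin{equation}\label{eq:alpha}
\norm{\dot\alpha}\le(1+r)\norm{\alpha}+h+130N^3S.
\end{equation}
Since $(1+r)\norm{\alpha}\le2Nh$, this proves \eqref{eq:Delta}.

If $\eta>2$, then $\theta=\dot\theta=0$ and $g=0$, so the other claims hold. Suppose that $\eta\le2$. Then $\ell\le2$, $\norm{M}\le L$, $\norm{\alpha}\le3$, and
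\[
(1+r)\norm{\alpha}\le\sqrt2\,h+3r\le5h.
\]
If $S\le1$, then $\ell+\norm{v}\le6$ and $\norm{f}\le L(3h+S)$. If $S>1$, then $\norm{f}\le4PN\le4PNS$. In both cases \eqref{eq:alpha} gives
\begin{equation}\label{eq:Deltaloc}
\norm{\Delta}\le9Lh+134PN^3S.
\end{equation}
Finally,
\[
\tfrac12\tfrac{d}{dt}\eta^2=-\ell^2h^2+\ell^3\varsigma+\ell^2r\varphi+b^2\bq^\top v.
\]
Since $b\ell\le2$, these four terms are bounded in absolute value by $4$, $8N$, $512N^3$ and $4N^2$. As $|\chi'|\le\frac12$, we get $|\dot\theta|\le528N^3$, and hence
\[
\norm{\theta^2M+\dot\theta M+\theta\dot M}\le531PN^3.
\]
Together with \eqref{eq:Deltaloc}, this proves \eqref{eq:g}.
\end{proof}

The coefficient of $h$ in \eqref{eq:g} is constant. The state-dependent coefficient multiplies $S$, so the damping can dominate it.

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Set $\gamma:=100\,\ee^6$, $\delta:=\varepsilon^2/40$ and $B:=\gamma P^2N^3$. Since $160\gamma^2<3\cdot10^{11}$, the rule \eqref{eq:tune} gives
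\begin{equation}\label{eq:k}
k\ge4PB^2/\delta.
\end{equation}
Define
\[
\xi:=\frac{\ee^{T}\norm{\zeta}}{\gamma L},\quad U:=h^2+S^2+\xi^2,\quad Q:=U+\norm{w}^2.
\]
The function $U$ is locally Lipschitz. From $0\le T\le6$ and $\theta\norm{M}\le L$,
\begin{equation}\label{eq:zb}
\xi\le\frac{\norm{\bz}+S}{100},\qquad\norm{\bz}\le L(\gamma\xi+S).
\end{equation}
As $\norm{\bx}^2=h^2+S^2+\norm{\bz}^2$, it follows that
\begin{equation}\label{eq:equiv}
U\le2\norm{\bx}^2,\qquad\norm{\bx}^2\le2\gamma^2L^2U.
\end{equation}

We estimate the three terms of $U$ on the maximal interval of existence. First, \eqref{eq:kin} gives
\begin{equation}\label{eq:A}
\begin{aligned}
\tfrac12\tfrac{d}{dt}h^2&\le-h^2+hS+128N^3S^2\\
&\le-\tfrac34h^2+B^2S^2.
\end{aligned}
\end{equation}
Second, multiply \eqref{eq:y} by $\by^\top M^{-1}$. We have $\by^\top M^{-1}\by\ge S^2/P$ and $\norm{M^{-1}}\le P$. By \eqref{eq:Delta}, \eqref{eq:zb} and \eqref{eq:k},
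\begin{equation}\label{eq:B}
\begin{aligned}
\tfrac12\tfrac{d}{dt}S^2&\le-kS^2/P+BS(\xi+S+h+\norm{w})\\
&\le-4B^2S^2/\delta+2BS\sqrt Q\\
&\le-3B^2S^2/\delta+\delta Q.
\end{aligned}
\end{equation}
Third, by \eqref{eq:zeta}, \eqref{eq:T} and \eqref{eq:g},
\begin{equation}\label{eq:C}
\begin{aligned}
\tfrac12\tfrac{d}{dt}\xi^2&\le(\dot T-\theta)\xi^2+\frac{\xi\norm{g}}{100L}\\
&\le-\tfrac34\xi^2+\tfrac1{10}\xi(h+\norm{w})+BS\xi\\
&\le-\tfrac{13}{20}\xi^2+\tfrac1{20}(h^2+\norm{w}^2)\\
&\qquad+B^2S^2/\delta+\delta Q.
\end{aligned}
\end{equation}

For i), add \eqref{eq:A}--\eqref{eq:C}. Since $B\ge1$ and $2\delta\le\frac1{20}$,
\[
\tfrac12\dot U\le-\tfrac{13}{20}U+\tfrac1{20}\norm{w}^2+\tfrac1{20}Q=-\tfrac35U+\tfrac1{10}\norm{w}^2.
\]
Integration and \eqref{eq:equiv} give
\begin{equation}\label{eq:U}
U(t)\le2\,\ee^{-6t/5}\norm{\bx_0}^2+\tfrac16\norm{w}_\infty^2.
\end{equation}
By \eqref{eq:equiv} the solution is bounded, so it exists for all $t\ge0$. Moreover \eqref{eq:ges} holds, because $2\gamma L<10^5L$.

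For ii) and iii), let $Y$ be either $S^2$ or $h^2+\delta S^2$. In both cases \eqref{eq:A} and \eqref{eq:B} imply
\[
\dot Y\le-Y+2\delta Q.
\]
Insert \eqref{eq:U} and use $\int_0^t\ee^{-(t-\tau)}\ee^{-6\tau/5}d\tau\le5\ee^{-t}$ to obtain
\[
Y(t)\le\ee^{-t}\big(Y(0)+20\delta\norm{\bx_0}^2\big)+3\delta\norm{w}_\infty^2.
\]
We have $S(0)\le\norm{\bx_0}$ and $21\delta\le\varepsilon^2$. Taking square roots gives ii) for the first choice of $Y$ and iii) for the second.
\end{proof}

\begin{remark}[Tuning]
The parameter $a$ sets the rate. The parameter $k_0$ sets the overshoot and the gain from $w$ to the position, and increasing it does not change $\kappa$. As in \cite{CMS}, overshoot means the peak of a norm. The bound in \cite[Thm.~1]{CMS} is a multiple of the whole initial state. For $w=0$ and $r(0)=0$, the peaks in ii) and iii) exceed the initial values, which no controller can avoid, by at most $\varepsilon\norm{\bx_0}$. The numerical constants were chosen to keep the proof short and are not proposed as practical gains.
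\end{remark}

\begin{remark}[Momentum coordinates]
If $M$ and $M^{-1}$ are bounded and $d_u=0$, then $\norm{p}$ and $\norm{\dot q}$ are comparable, so GES also holds for $\col(\bq,p,\bz,r)$. For unbounded $M$, GES in these coordinates can be impossible for every controller. Take $M=1+q^2$ and $q_\star=0$, so that $p=\frac{d}{dt}(q+q^3/3)$. Convergence from $q(0)=R$ requires $\int_0^\infty|p|\,dt\ge R^3/3$, whereas GES would bound this integral linearly in $R$.
\end{remark}

\begin{remark}[Origin of the ingredients]
For $r=0$, $\by$ is the composite error of \cite{SL}; its momentum version is used in \cite{DJ,RDO,CMS}. The gain $k$ is a form of nonlinear damping \cite{KKK}. Integral action is interpreted as an observer of the unknown force in \cite{ACK}, and together with velocity profiles in \cite{SP}. Integrating only in part of the state space is a classical anti-windup device; see also \cite{SK}. The state $r$ is related to the fictitious flywheel of \cite{LH} and to dynamic gains \cite{Praly}. Indeed, for $\by=0$ the pair $(\bq,r)$ is a pH system with Hamiltonian $h^2/2$. Weights such as $\ee^T$ are familiar from the construction of strict Lyapunov functions \cite{MM}. What is new here is the joint choice of $\theta$ and \eqref{eq:r}, for which \eqref{eq:T} and \eqref{eq:g} hold together from every initial state. Unlike \cite{CMS}, we do not assign a pH structure to the whole closed loop.
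\end{remark}

\subsection{A fast initial approach is necessary}
The term $r\sigma$ keeps the commanded speed high until $\bq$ is small. The next result shows that such behavior is forced by the problem. In particular, a controller whose motion follows a fixed linear profile, so that $|q(t)|\ge c_1\ee^{-c_2t}|q(0)|$ with $c_1,c_2>0$, cannot solve it for unbounded $\rho$.

\begin{proposition}\label{prop:nec}
Let $n=1$, $G=1$, $q_\star=d_u=w=0$, and let $\rho$ be unbounded. Consider a locally Lipschitz time-invariant controller that measures $(q,\dot q)$ and has a state $(z,r)$, with $z\in\rea$ and $r$ of any finite dimension. Suppose that it makes $\col(q,\dot q,z+d,r)$ GES, with the same $\kappa,\lambda$, for all systems with growth bound $\rho$ and all $d_m$. Apply it to $\ddot q=-\dot q+u$ from $(q,\dot q,z,r)=(R,0,0,0)$. Then, with $t_\star:=\lambda^{-1}\ln(3\kappa)$,
\[
\min_{0\le t\le t_\star}|q(t)|=o(R)\quad\text{as }R\to\infty.
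\]
\end{proposition}
\begin{proof}
Fix $\beta\in(0,1)$ and a smooth $\psi:\rea\to[0,1]$ that vanishes on $[-\frac12,\frac12]$ and equals $1$ outside $(-1,1)$. Consider a second system with $M=D=1$, $V'(q)=R\psi(q/(\beta R))$ and $d_m=R$, so that $d=R$. Here $|V'(q)|\le2|q|/\beta$, and $V'(q)=0$ for $|q|\le\beta R/2$. Thus $\rho$ is a growth bound for it once $R$ is so large that $\rho(\beta R/2)\ge2/\beta$.

The two systems have the same equations on $|q|\ge\beta R$. If $|q(t)|>\beta R$ on $[0,t_\star]$, they therefore share the solution on that interval. The two GES estimates then give $|z(t_\star)|\le R/3$ and $|z(t_\star)+R|\le\sqrt2R/3$, which is impossible. So the minimum is at most $\beta R$ for all large $R$.
\end{proof}

\section{Rejection of unmatched disturbances}\label{sec:unm}
Theorem~\ref{thm:main} does not require $d_u=0$, but the growth bound depends on $d_u$. We now give one bound that serves all $d_u$ in a ball. The controller measures $\dot q$ itself, as does the control law of \cite{CMS}.

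Let $F_0$ be the function \eqref{eq:F} for $d_u=0$. Let $\rho_0$ be a growth bound for $d_u=0$ with two further properties. First, on each set $\norm{\bq}+\norm{v}\le R$, the function $F_0$ is Lipschitz with constant $\rho_0(R)$ for the norm $\norm{\bq}+\norm{v}$. Second,
\[
\norm{M'(q)[v]-M'(q_\star)[v]}\le\rho_0(\norm{\bq})\norm{\bq}\norm{v}.
\]
Such a function exists, since $F_0$ and $M'$ are locally Lipschitz.

\begin{Theorem}\label{thm:unm}
Let $\mu\ge0$, and use \eqref{eq:ctrl} and \eqref{eq:tune} with
\[
\rho(R):=(1+\mu)^2\rho_0(R+\mu).
\]
For all $d_m\in\rea^n$, all $\norm{d_u}\le\mu$, and all initial states with $r(0)\ge0$:
\begin{itemize}
\item[i)] the three estimates of Theorem~\ref{thm:main} hold;
\item[ii)] if $w=0$, then $q\to q_\star$ exponentially with rate $\lambda$, and $p\to-M(q_\star)d_u$.
\end{itemize}
\end{Theorem}
\begin{proof}
By \eqref{eq:F}, $F(q,v)=F_0(q,\nu)+M'(q)[d_u]\nu$. Hence
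\begin{align*}
f(q,v)={}&F_0(q,v-d_u)-F_0(q_\star,-d_u)+M'(q)[d_u]v\\
&-\big(M'(q)[d_u]-M'(q_\star)[d_u]\big)d_u.
\end{align*}
With $R=\norm{\bq}+\norm{v}$, this gives
\[
\norm{f(q,v)}\le(1+\mu+\mu^2)\rho_0(R+\mu)R\le\rho(R)R.
\]
The conditions on $M$ in \eqref{eq:rho} hold because $\rho\ge\rho_0$. Theorem~\ref{thm:main} now gives i). Statement ii) follows from \eqref{eq:ges} and $p=M(q)(\dot q-d_u)$.
\end{proof}

Thus the position error vanishes, whereas \cite[Thm.~2]{CMS} gives an ultimate bound proportional to $\norm{d_u}$. The limit of $p$ is the only momentum compatible with rest at $q_\star$.

\begin{remark}
Some prior bound is needed by every finite-dimensional time-invariant $C^1$ controller that measures only $(q,\dot q)$. Take $n=1$, $M=2-\cos q$, $V=0$, $D=G=1$, $q_\star=w=0$ and $d_m=-d_u$. The closed-loop equilibria with $q=\dot q=0$ do not depend on $d_u$. The linearized plant is $\ddot q=-\dot q+\frac12d_u^2q+u$. At any such equilibrium the linearized controller has a fixed rational transfer function $K(s)=O(s)$ from $q$ to $u$. Fix $s_0>0$ larger than all its real poles. For large $|d_u|$, the function $s^2+s-\frac12d_u^2-K(s)$ is negative at $s_0$ and tends to $+\infty$ as $s\to\infty$. It therefore has a positive root, and the equilibrium is unstable.
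\end{remark}

\section{Examples}\label{sec:ex}
\emph{Rigid manipulators.} Let $d_u=0$ and write the Coriolis force as $C(q,v)v$, with $\dot M=C+C^\top$. Assume the standard bounds \cite{KSL}
\begin{gather*}
m_0I_n\preceq M\preceq m_1I_n,\qquad\norm{C(q,v)}\le L_c\norm{v},\\
\norm{\nabla^2V}\le L_g,\qquad\norm{D}\le L_d,
\end{gather*}
with $m_0>0$. Then $f=Cv+Dv+\nabla V(q)-\nabla V(q_\star)$, so
\[
\rho(R)=\max\{1,m_1,m_0^{-1},2L_c,L_g,L_d\}+L_cR
\]
is a growth bound for every $q_\star$. One choice of gains therefore gives GES for all manipulators with these bounds, all set-points and all constant loads. This class includes the manipulators of \cite[Thm.~2]{ZZG1}, which no PID with scalar gains regulates globally. It also includes the two-link planar arm. The inertia of that arm depends on the elbow angle, so by Proposition~\ref{prop:old} no gains satisfy \eqref{eq:old} globally for it.

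\emph{A hardening spring.} For $\ddot q=-q^3+u+d_m$ and $q_\star=0$, the function $\rho(R)=1+R^2$ is a growth bound. Theorem~\ref{thm:main} gives GES at any prescribed rate. For $d_m=0$ this is the plant of \cite[Prop.~2.6]{ZZG2}, where PID control is globally asymptotically but not globally exponentially stabilizing.

\section{Conclusions and future work}\label{sec:con}
A growth bound and the input matrix suffice for globally exponentially stable integral control of a fully actuated mechanical system with measured position and velocity. The rate and the overshoot can be prescribed. The estimates are uniform over all constant matched disturbances and over constant unmatched disturbances in a known ball.

The gains that our proof certifies are very large, the actuators are assumed unconstrained, and we report no experiments. Sharper gains for specific manipulators, the effects of sampling and noise, and a design without velocity measurements remain to be studied.

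\end{document}
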